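# Element Aggregation Is Asymptotically Sufficient for Unordered, Weakly Dependent Gaussian Variables in Ultra-High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Element aggregation pools the entries of a covariance matrix without regard to their positions. Its existing theory needs many more than $\log p$ observations of $p$ variables. We determine what can be learned with fewer. Consider $n\le c\log p$ centered Gaussian observations with unit variances and a correlation matrix whose eigenvalues lie in $[\kappa,p^c]$, where $\kappa>0$ is fixed and $c=c(\kappa)>0$ is small. No sparsity or stationarity is assumed. If the order of the variables is ignored, the sample is within Le Cam distance $p^{-c}$ of a sequence of independent scaled chi-square variables whose scales are the power sums of the matrix entries. Thus aggregates of the sample covariance entries are asymptotically sufficient, and matrices in the class with the same entries in different arrangements cannot be distinguished. The order $\log p$ is optimal. In the same regime we derive the detection boundary for order-invariant tests of independence under a bounded spectrum, and show that no order-equivariant portfolio rule has asymptotically smaller risk than equal weighting. Finally, suppose that the spectrum is bounded and the nonzero correlations take a fixed number of separated values, each occupying order $p$ positions. Then a value $\varsigma$ can be estimated at the optimal rate $n^{-1/2}(1-\varsigma^2)^{n/2}$, which is exponential in $n$ and free of $p$.

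**Keywords:** covariance matrix; element aggregation; ultra-high dimensionality; asymptotic equivalence; portfolio allocation

**MSC:** 62H20; 62B15

## 1. Introduction

Large covariance matrices arise in finance and genomics, where variables often far outnumber observations. Standard estimators use shrinkage [1], thresholding [2,3] or factor structure [4]. A different approach starts from the observation that many correlations are equal. Perreault et al. [5] exploit ties that form blocks. Yang [6] proposes element aggregation, which averages similar entries wherever they occur.

The theory in [6] first identifies which entries are tied and then averages them. The identification requires $n/\log p\to\infty$, as does consistent thresholding, and ultra-high-dimensional data are left there as a problem for future work. Such data, including samples of fixed size [7], raise two questions. Can pooling still recover the values of the entries when there are too few observations to identify the ties? How much information does pooling discard?

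A small example shows what is at stake. Split the variables into triangles, with correlation $\rho$ along each side and zero elsewhere. Alternatively, split them into hexagons. The two matrices have the same entries, but different eigenvalues and different inverses. We prove that for $n\le c\log p$, no statistic that ignores the order of the variables can distinguish them. Nevertheless, $\rho$ can be estimated with an error that is exponentially small in $n$.

Both facts follow from one result. For Gaussian data with a correlation matrix whose eigenvalues lie in $[\kappa,p^c]$, and $n\le c\log p$, the unordered sample is asymptotically equivalent to the independent observations

$$W_k\sim\Big(\frac1p\sum_{i,j}\sigma_{ij}^k\Big)\chi^2_{d_k},\qquad d_k=\binom{n+k-1}{k},\qquad k=1,2,\dots$$

Only the histogram of the entries appears here. Moreover, the $W_k$ can be simulated from sums of entrywise functions of the sample covariance matrix, so suitable aggregation asymptotically discards nothing.

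Two lines of work are closest to ours. Efron [8] and Schwartzman and Lin [9] showed that the same power sums determine the covariance of the empirical distribution function of correlated normal variables. Related limit theorems are given in [10,11]. These results describe particular statistics and do not exclude additional information in others.

The second line concerns shuffled data. Bai and Hsing [12] and Jiao, Wu and Xu [13] study two lists joined by a hidden matching, and the latter obtain sharp detection thresholds and limiting power. Their Gaussian model corresponds to a covariance matrix of disjoint pairs. Han and Niles-Weed [14] bound the divergence between shuffled independent coordinates and an i.i.d. sample. Valiant and Valiant [15] use a normal approximation in total variation for unlabelled discrete samples. Our theorem allows any pattern of dependence within the eigenvalue bounds, and it identifies the whole experiment uniformly over that class, including alternatives that are not contiguous to independence.

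The main technical step is an approximation of the permanent in the spirit of McCullagh [16]. It starts from the complex Gaussian representation, which Tripathi [17] also uses for such an approximation. Our version permits unbounded kernels, growing trace and matrices that are not doubly stochastic. The normal approximation follows the methods of [18,19], and the moment fitting is related to [20].

Section 2 defines the aggregates, and Section 3 states the main results. Section 4 gives examples, and Section 5 treats portfolio allocation. Sections 6 and 7 give conclusions and open questions. The proofs are in Appendixes A–G.

## 2. Model and Implementation of the Aggregates

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors. For $0<\kappa<1\le L$, define

$$\mathcal U(\kappa,L)=\{\Sigma=(\sigma_{ij}):\ \sigma_{ii}=1\text{ for all }i,\ \ \kappa I\preceq\Sigma\preceq LI\}.$$

The *record* of variable $i$ is $x_i=(X_{1i},\dots,X_{ni})\in\mathbb R^n$, and $\hat\sigma_{ij}=x_i\cdot x_j/n$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and TV for total variation distance.

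To cover block models, we allow a fixed number $M$ of known sectors $I_1,\dots,I_M$, each consisting of $q=p/M$ consecutive variables. The basic case is $M=1$. The *unordered sample* is obtained by permuting the records uniformly at random within each sector, and its law is denoted by $\bar P_\Sigma$. A statistic is *order-invariant* if these permutations leave it unchanged. Such a statistic has the same law for the original and the unordered sample.

For $k\ge1$, let $m_k=m_k(\Sigma)$ be the $M\times M$ matrix with entries

$$m_k(s,t)=\frac1q\sum_{i\in I_s}\sum_{j\in I_t}\sigma_{ij}^k.$$

It is a compression of the $k$th Hadamard power of $\Sigma$. The Schur product theorem therefore gives

$$\kappa I\preceq m_k\preceq LI\qquad\text{for }\Sigma\in\mathcal U(\kappa,L).\tag{1}$$

### Aggregation of the Sample Entries

Let $h_\alpha$, $\alpha\in\mathbb N_0^n$, be the orthonormal Hermite polynomials for the standard Gaussian measure $\gamma$ on $\mathbb R^n$. There are $d_k$ of degree $|\alpha|=k$, and $\sum_{k\ge0}d_kr^k=(1-r)^{-n}$.

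We use three classical facts [21]. First, for $|r|<1$, Mehler's formula states that

$$\sum_\alpha r^{|\alpha|}h_\alpha(x)h_\alpha(y)=(1-r^2)^{-n/2}\exp\Big\{\frac{2r\,x\cdot y-r^2(|x|^2+|y|^2)}{2(1-r^2)}\Big\}.\tag{2}$$

As a function of $x$, this is the density of $N(ry,(1-r^2)I)$ with respect to $\gamma$. Second,

$$E\,h_\alpha(x_i)h_\beta(x_j)=1_{\{\alpha=\beta\}}\,\sigma_{ij}^{|\alpha|}.\tag{3}$$

Third, every polynomial $f$ of degree at most $k$ satisfies the hypercontractive inequality $\|f\|_{L^4(\gamma)}\le3^{k/2}\|f\|_{L^2(\gamma)}$.

Define $T_\alpha=(T_\alpha^1,\dots,T_\alpha^M)^\top$ and the *aggregates* $\hat m_k$ by

$$T_\alpha^s=\frac1{\sqrt q}\sum_{i\in I_s}h_\alpha(x_i),\qquad \hat m_k=\frac1{d_k}\sum_{|\alpha|=k}T_\alpha T_\alpha^\top.$$

By (3), $E\hat m_k=m_k$. By (2), there are polynomials $\psi_k$, depending only on $n$ and $k$, such that

$$\hat m_k(s,t)=\frac1q\sum_{i\in I_s}\sum_{j\in I_t}\psi_k(\hat\sigma_{ij},\ \hat\sigma_{ii}+\hat\sigma_{jj}).$$

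Each aggregate thus applies one function to every sample entry, adjusted by its two sample variances, and adds the results.

We use degrees up to $D=\lceil(\log p)/200\rceil$. If $n\le D$, the number of polynomials involved is

$$N=d_1+\dots+d_D\le4^D\le4p^{0.007}.$$

All the aggregates can then be computed in $O(p^{1.01})$ operations, without forming the sample covariance matrix.

Finally, put $T=(T_\alpha)_{1\le|\alpha|\le D}\in\mathbb R^{MN}$ and $Z=T+\tau\zeta$. Here $\tau=p^{-1/20}$, and $\zeta$ is an independent standard Gaussian vector.

## 3. Theoretical Properties

The first lemma is deterministic. Let $0<\theta<1$, $0<\delta\le1/50$ and $R=q^\delta$. Let $\Theta$ be a diagonal operator on real $\ell^2$ with $0\preceq\Theta\preceq\theta I$ and $\operatorname{tr}\Theta\le R^2$. Call $u_1,\dots,u_q\in\ell^2$ *regular* if

$$\Big|\frac1{\sqrt q}\sum_iu_i\Big|\le R,\qquad \max_i|u_i|\le R^{-9}\sqrt q,\qquad \Big\|\frac1q\sum_iu_iu_i^\top-\Theta\Big\|_1\le R^{-9}.\tag{4}$$

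**Lemma 1.** *Let $(u_i)$ and $(v_i)$ be regular, and put $a=q^{-1/2}\sum u_i$ and $b=q^{-1/2}\sum v_i$. For $q\ge q_0(\theta,\delta)$,*

$$\frac1{q!}\operatorname{per}(1+u_i\cdot v_j)=\det(I-\Theta^2)^{-1/2}e^{\Psi(a,b)}\{1+O(R^{-1})\},$$

*where the implied constant depends only on $\theta$, and*

$$\Psi(a,b)=a^\top(I-\Theta^2)^{-1}b-\tfrac12a^\top\Theta(I-\Theta^2)^{-1}a-\tfrac12b^\top\Theta(I-\Theta^2)^{-1}b.$$

The remaining results of this section hold under the condition

$$p\ge p_0,\qquad 1\le n\le c\log p,\qquad \Sigma\in\mathcal U(\kappa,p^c).\tag{5}$$

The constants $c=c(\kappa)>0$ and $p_0=p_0(\kappa,M)$ are chosen in Appendix B. The next lemma shows that the entire unordered sample can be rebuilt from $Z$.

**Lemma 2.** *There is a Markov kernel, not depending on $\Sigma$, that under (5) maps the law of $Z$ to within $p^{-2c}$ of $\bar P_\Sigma$ in total variation.*

**Lemma 3.** *Let $\xi=(\xi_\alpha)_{1\le|\alpha|\le D}$ have independent components $\xi_\alpha\sim N_M(0,m_{|\alpha|})$. Under (5), the laws of $Z$ and $\xi$ are within $p^{-1/12}$ in total variation.*

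To bound the Le Cam distance [22] between two experiments by $\varepsilon$, it suffices to give Markov kernels in both directions that do not depend on the parameter and reproduce the laws uniformly to within $\varepsilon$ in total variation. Every risk attainable in one experiment, for a loss in $[0,1]$, is then attainable in the other up to $\varepsilon$.

Write $\mathcal W_M(d,m)$ for the law of a sum of $d$ outer products of independent $N_M(0,m)$ vectors. For $M=1$, this is the law of $m\chi_d^2$.

**Theorem 1.** *Let $p\ge p_0$ and $1\le n\le c\log p$. Any two of the following experiments, with parameter $\Sigma\in\mathcal U(\kappa,p^c)$, are within Le Cam distance $p^{-c}$:*

1. *observing the unordered sample;*
2. *observing the aggregates $\hat m_1,\dots,\hat m_D$;*
3. *observing independent matrices $W_k\sim\mathcal W_M(d_k,m_k(\Sigma))$, $k\ge1$.*

The first consequence is that the arrangement of the entries is invisible.

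**Corollary 1.** *If $\Sigma$ and $\Sigma'$ satisfy (5), then*

$$\mathrm{TV}(\bar P_\Sigma,\bar P_{\Sigma'})\le2p^{-c}+\frac1\kappa\Big(\sum_{k\ge1}d_k\|m_k(\Sigma)-m_k(\Sigma')\|_F^2\Big)^{1/2}.\tag{6}$$

*In particular, the distance is at most $2p^{-c}$ if the two matrices have the same multiset of entries in each block $I_s\times I_t$. This remains true if both are transformed by*

$$\Sigma\mapsto(\Lambda\otimes I_q)^{1/2}\,\Sigma\,(\Lambda\otimes I_q)^{1/2}+\Phi\otimes\Xi_q,$$

*where $\Lambda$ is positive diagonal, $\Phi$ is positive semidefinite, and $I_q$ and $\Xi_q$ are the $q\times q$ identity and all-ones matrices.*

The last statement permits market and sector factors with eigenvalues of order $p$. At $\Sigma=I$, the transformed matrix has the block form of Corollary 3 in [6].

The second consequence is a detection boundary for every pattern of dependence with bounded spectrum.

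**Corollary 2.** *Let $M=1$, and fix $\kappa$ and $L$. Let $p\to\infty$ with $1\le n\le c\log p$ and $\Sigma\in\mathcal U(\kappa,L)$. Put*

$$\Delta=\frac1{p^2}\sum_{i\ne j}\sum_{a\ne b}\big\{(1-\sigma_{ij}\sigma_{ab})^{-n}-1\big\}.$$

*The smallest sum of error probabilities of an order-invariant test of $I$ against $\Sigma$ tends to zero if and only if $\Delta\to\infty$. It tends to one if and only if $\Delta\to0$.*

We now return to matrices with few distinct entries. Let $M=1$, and fix $\kappa$, $L\ge2$, $K\ge1$ and $0<b_0<1/(2K)$. Let $\mathcal V$ consist of the matrices in $\mathcal U(\kappa,L)$ with the following properties:

- The nonzero off-diagonal entries take exactly $K$ values $\varsigma_1<\dots<\varsigma_K$.
- These values are at least $b_0$ from each other and from zero.
- Each value occupies at least $b_0p$ positions.

The positions and multiplicities are unknown. Necessarily $|\varsigma_j|\le1-\kappa$. Define

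$$r_n(\varsigma)=n^{-1/2}(1-\varsigma^2)^{n/2}.$$

**Theorem 2.** *Let $1\le n\le c\log p$, with $p$ sufficiently large.*

*(a) There is a randomized estimator based only on $\hat m_1,\dots,\hat m_D$ such that, for all $A>0$,*

$$\sup_{\Sigma\in\mathcal V}\Pr\Big(\max_j\frac{|\hat\varsigma_j-\varsigma_j|}{r_n(\varsigma_j)}>A\Big)\le\frac C{A^2}+\frac Cn+p^{-c},$$

*where $C$ depends only on $\kappa,L,K,b_0$.*

*(b) Fix $j$ and values $\varsigma_1^0<\dots<\varsigma_K^0$ in $(\kappa-1,1-\kappa)$ that satisfy the separation conditions strictly. There is $\varepsilon>0$ such that the following holds for all large $n$. Every estimator, including one that uses the ordered sample, misses the $j$th value by at least $\varepsilon r_n(\varsigma_j^0)$ with probability at least $1/3$ at some $\Sigma\in\mathcal V$. This $\Sigma$ can be chosen with its values within $r_n(\varsigma_j^0)$ of the fixed ones.*

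**Remark 1.** The rate is exponential because $\hat m_k$ has $d_k$ degrees of freedom, and $d_k$ is exponentially large when $k$ is proportional to $n$. If $n>c\log p$, part (a) can be applied to $\lfloor c\log p\rfloor$ of the observations. The values are therefore consistently estimable over $\mathcal V$ whenever $n$ and $p$ both tend to infinity, at any relative speed.

## 4. Examples

We take $M=1$. The first two examples show why (5) restricts both the sample size and the largest eigenvalue. In both, $p$ is a multiple of 6.

**Example 1.** Take the triangle and hexagon matrices of Section 1 with $\rho=(1-\kappa)/2$. Both lie in $\mathcal U(\kappa,2)$ and have $2p$ entries equal to $\rho$. Their smallest eigenvalues are $1-\rho$ and $1-2\rho$. By Corollary 1, they are indistinguishable when $n\le c\log p$.

If $n\ge C(\kappa)\log p$, Bernstein's inequality and a union bound show that thresholding at $\rho/2$ recovers the graph with probability tending to one. The total variation distance then tends to one. Thus the order $\log p$ in Theorem 1 cannot be increased.

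**Example 2.** Let the correlation be $1/2$ within unknown groups and zero between them. The group proportions $(1/2,1/2)$ and $(2/3,1/6,1/6)$ have the same sum of squares, so they give the same multiset of entries.

For $n=1$, the empirical distribution of the records converges to a random normal location mixture with two components in the first case and three in the second. The laws of these limits are mutually singular, so the total variation distance tends to one. Hence the upper bound on $\|\Sigma\|$ cannot be dropped.

**Example 3.** Let $\sigma_{ij}=\rho^{|i-j|}$ with fixed $0<|\rho|<1$. The spectrum is bounded away from zero and infinity, and

$$m_k\to\frac{1+\rho^k}{1-\rho^k},\qquad |m_k-1|\le\frac{2|\rho|^k}{1-|\rho|}.$$

Since $\Delta=\sum_kd_k(m_k-1)^2$, Corollary 2 shows that, within its range, this dependence can be consistently detected from the unordered sample exactly when $n\to\infty$.

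## 5. Portfolio Allocation

Let $M=1$. A portfolio rule maps the records to weights $w\in\mathbb R^p$ with $\sum_iw_i=1$. Short sales are allowed. The rule is *order-equivariant* if permuting the records permutes the weights in the same way. This includes uniquely defined minimum variance portfolios based on permutation-equivariant covariance estimators.

Equal weighting is known empirically to be hard to beat [23]. In ultra-high dimension, it is asymptotically optimal at every matrix in our class.

**Theorem 3.** *For each $\kappa\in(0,1)$, there is $c'>0$ with the following property. Let $p$ be sufficiently large, $1\le n\le c'\log p$ and $\Sigma\in\mathcal U(\kappa,p^{c'})$. Let $X_{n+1}$ be a new observation. Then every order-equivariant rule satisfies*

$$\Pr\big(|w^\top X_{n+1}|>r\big)\ge\Pr\big(|p^{-1}\mathbf 1^\top X_{n+1}|>r\big)-p^{-c'}\qquad\text{for all }r>0.$$

*Consequently, uniformly over these matrices and rules,*

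$$E\,w^\top\Sigma w\ge(1-o(1))\,p^{-2}\,\mathbf 1^\top\Sigma\mathbf 1.$$

The rule may be designed with full knowledge of $\Sigma$ up to a relabelling of the variables. The conclusion also holds when equal weighting is far from the population optimum.

For example, let half of the variables be independent of all others, and split the rest into independent groups of size $g\le p^{c'}$ with internal correlation $1/2$. Equal weighting has variance $(g+3)/(4p)$, whereas holding only the first half gives $2/p$. No order-equivariant rule realizes a nonvanishing fraction of this gain.

## 6. Conclusions

Under (5), the law of an unordered Gaussian sample is asymptotically determined by the pooled entries of the correlation matrix. Pooled functions of the sample entries retain all of its information. Within the class $\mathcal V$, the distinct values can be estimated at an exponential rate, although their arrangement cannot be identified. Example 1 shows that the arrangement can become visible at a sample size of order $\log p$, the scale at which entrywise identification begins to work.

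## 7. Future Work

Our constant $c$ is very small, so the results describe a limit and give no numerical guarantee at realistic dimensions. The best constant, and its dependence on the pattern, remain open. We have not proved equivalence for unknown individual variances or for non-Gaussian data. It is also natural to ask whether it extends to $n\gg\log p$ when $n\|\Sigma-I\|^2\le c\log p$. Our proof does not cover that range.

## Appendix A. Proof of Lemma 1

**Proof.** Truncation to finitely many coordinates preserves (4), and both the permanent and its approximation converge as the truncation is removed. It therefore suffices to work in finite dimension, with constants independent of the dimension.

Below, $C$ depends only on $\theta$, $q$ is large, and the dot product is bilinear. Put

$$\lambda=\frac{1+\theta}2,\qquad A=\frac1q\sum_iu_iu_i^\top,\qquad B=\frac1q\sum_iv_iv_i^\top.$$

The traces of $A$ and $B$ are at most $2R^2$. The claimed main term is at least $e^{-CR^2}$.

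Let $(z_0,z)$ be a standard complex Gaussian vector. Wick's formula gives

$$\operatorname{per}(1+u_i\cdot v_j)=E\prod_i(z_0+u_i\cdot z)(\bar z_0+v_i\cdot\bar z).$$

Conditioning on $z_0$ and using phase invariance of $z$, we obtain

$$\frac1{q!}\operatorname{per}(1+u_i\cdot v_j)=\int_0^\infty\varphi(t)F(t)\,dt,\tag{A1}$$

where

$$\varphi(t)=\frac{t^qe^{-t}}{q!},\qquad F(t)=E\prod_i\Big(1+\frac{u_i\cdot z}{\sqrt t}\Big)\Big(1+\frac{v_i\cdot\bar z}{\sqrt t}\Big).$$

For a real symmetric matrix $0\preceq G\preceq\beta I$ with $\beta<1$, and a real vector $\ell$, Gaussian integration gives

$$Ee^{z^*Gz+\operatorname{Re}\ell\cdot z}=\det(I-G)^{-1}e^{\ell^\top(I-G)^{-1}\ell/4}\le\exp\Big\{\frac{\operatorname{tr}G+|\ell|^2}{1-\beta}\Big\}.\tag{A2}$$

*Step 1: the range $|t-q|>q^{3/4}$.* Put $\bar t=\max(t,\lambda q)$. Every complex $w$ satisfies $|w|\le\bar t^{1/2}\exp\{|w|^2/(2\bar t)-1/2\}$. Applying this to each of the factors $\sqrt t+u_i\cdot z$ and $\sqrt t+v_i\cdot\bar z$ yields

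$$t^q|F(t)|\le\bar t^{\,q}e^{qt/\bar t-q}\,E\exp\Big\{\frac{\sqrt{qt}}{\bar t}\operatorname{Re}(a+b)\cdot z+\frac q{2\bar t}z^*(A+B)z\Big\}.$$

The quadratic form has norm at most $(\theta+R^{-9})/\lambda$, which is bounded away from one. By (A2), the expectation is at most $e^{CR^2}$. Also,

$$qt/\bar t-q-t+\bar t=(t-\bar t)(q/\bar t-1)\le0.$$

Hence $\varphi(t)|F(t)|\le\varphi(\bar t)e^{CR^2}$. The number $\varphi(\lambda q)$ is exponentially small in $q$. Together with the gamma tail bound, this shows that the range contributes at most $e^{CR^2-\sqrt q/3}$ to (A1). This is negligible relative to the main term, because $R^2\le q^{1/25}$.

*Step 2: a shift in the range $|t-q|\le q^{3/4}$.* Put $f_i=u_i/\sqrt t$ and $g_i=v_i/\sqrt t$, and write

$$a'=\sum f_i,\qquad b'=\sum g_i,\qquad A'=\sum f_if_i^\top,\qquad B'=\sum g_ig_i^\top.$$

Since $|q/t-1|\le2R^{-12}$, each of $|f_i|$, $|g_i|$, $\|A'-\Theta\|_1$ and $\|B'-\Theta\|_1$ is at most $2R^{-9}$. Moreover,

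$$\Psi(a',b')=(q/t)\Psi(a,b)=\Psi(a,b)+O(R^{-1}).$$

Let $\mu,\nu$ solve $\Theta\mu+\nu=a'$ and $\mu+\Theta\nu=b'$. Then $|\mu|,|\nu|\le CR$ and $\Psi(a',b')=(a'\cdot\mu+b'\cdot\nu)/2$. For polynomials $P,Q$,

$$EP(z)Q(\bar z)=E\,P(z+\mu)Q(\bar z+\nu)e^{-\nu\cdot z-\mu\cdot\bar z-\mu\cdot\nu}.$$

Indeed, this holds for exponentials because $Ee^{x\cdot z+y\cdot\bar z}=e^{x\cdot y}$, and differentiation gives the polynomial case. Thus $F(t)=EJ$, where

$$J=e^{-\nu\cdot z-\mu\cdot\bar z-\mu\cdot\nu}\prod_i\{1+f_i\cdot(z+\mu)\}\{1+g_i\cdot(\bar z+\nu)\}.$$

We compare $J$ with the positive variable $J_0=\exp\{\Psi(a',b')-\operatorname{Re}(z\cdot\Theta z)\}$, whose mean is

$$EJ_0=\det(I-\Theta^2)^{-1/2}e^{\Psi(a',b')}.$$

*Step 3: the exceptional event.* The inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ gives

$$|J|\le\exp\{CR^2+\operatorname{Re}\ell\cdot z+\tfrac12z^*(A'+B')z\}$$

for a real vector $\ell$ with $|\ell|\le CR$. Also $J_0\le\exp(CR^2+z^*\Theta z)$. By (A2), both variables have $L^{1/\lambda}$ norm at most $e^{CR^2}$.

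Let $\mathcal G$ be the event that $|f_i\cdot z|\le R^2|f_i|$ and $|g_i\cdot z|\le R^2|g_i|$ for all $i$, and that

$$z^*|A'-\Theta|z\le2R^{-5},\qquad z^*|B'-\Theta|z\le2R^{-5}.$$

Here $|\cdot|$ applied to a matrix denotes its spectral absolute value. For nonzero $G\succeq0$, the variable $z^*Gz/\operatorname{tr}G$ is a convex combination of standard exponential variables. By Jensen's and Markov's inequalities, it exceeds $R^4$ with probability at most $2e^{-R^4/2}$. Hence $\Pr(\mathcal G^c)\le(4q+4)e^{-R^4/2}$, and Hölder's inequality gives

$$E(|J|+J_0)1_{\mathcal G^c}\le e^{-R^3}.$$

*Step 4: expansion on $\mathcal G$.* Put $w_i=f_i\cdot(z+\mu)$. On $\mathcal G$ we have $|w_i|\le2R^2|f_i|\le1/2$, and

$$\sum_i|w_i|^3\le8R^6\max_i|f_i|\operatorname{tr}A'=O(R^{-1}),\qquad \sum_iw_i^2=(z+\mu)\cdot\Theta(z+\mu)+O(R^{-5}).$$

Therefore

$$\sum_i\log(1+w_i)=a'\cdot(z+\mu)-\tfrac12(z+\mu)\cdot\Theta(z+\mu)+O(R^{-1}).$$

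The same expansion holds for the factors containing $g_i$. By the choice of $\mu$ and $\nu$, all terms linear in $z$ or $\bar z$ cancel, leaving $J=J_0\{1+O(R^{-1})\}$ on $\mathcal G$.

With Step 3, this gives $F(t)=\{1+O(R^{-1})\}EJ_0$ uniformly for $|t-q|\le q^{3/4}$. That interval has $\varphi$-mass $1-O(e^{-\sqrt q/3})$, so (A1) proves the lemma. □

## Appendix B. Proof of Lemma 2

**Proof.** *Step 1: constants.* Set

$$\theta=\sqrt{1-\kappa},\qquad \eta=1-\theta,\qquad \delta=\eta/10^4,\qquad R=q^\delta.$$

Define

$$u(x)=(\theta^{|\alpha|/2}h_\alpha(x))_{\alpha\ne0},\qquad \Theta=\int uu^\top d\gamma=\operatorname{diag}(\theta^{|\alpha|}).$$

By (2), $|u(x)|^2\le(1-\theta^2)^{-n/2}\exp\{\theta|x|^2/(1+\theta)\}$. Since $(2+\eta)\theta<1+\theta$, we have $\int|u|^{2+\eta}d\gamma\le C_\theta^n$ for a finite constant $C_\theta$.

Choose $c\le\delta/4$, depending only on $\kappa$, so that for $n\le c\log p$ and large $p$,

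$$p^c/\theta^2\le R^{1/2},\qquad(1-\sqrt\theta)^{-n}\le R^{1/2},\qquad C_\theta^n\le R.\tag{A3}$$

In particular, $n\le D$. The number $p_0$ is taken large enough for all estimates in Appendixes B–D.

Let $\Pi$ project onto the coordinates with $|\alpha|\le D$, and let $\Pi^\perp=I-\Pi$. Since $\theta^{D/2}\le p^{-\eta/400}\le R^{-25}$,

$$\operatorname{tr}\Theta\le R^{1/2},\qquad \operatorname{tr}(\Pi^\perp\Theta)=\sum_{k>D}d_k\theta^k\le\theta^{D/2}(1-\sqrt\theta)^{-n}\le R^{-49/2}.\tag{A4}$$

*Step 2: regularity.* Consider $q$ Gaussian records $x_1,\dots,x_q$ with any correlation matrix of norm at most $R^{1/2}$. Hermite expansion, (3) and the Schur product theorem show that every square-integrable Hilbert-valued function $g$ satisfies

$$E\Big|\frac1{\sqrt q}\sum_i\{g(x_i)-Eg(x_i)\}\Big|^2\le R^{1/2}\int|g|^2d\gamma.\tag{A5}$$

Put $a=q^{-1/2}\sum u(x_i)$ and $A=q^{-1}\sum u(x_i)u(x_i)^\top$. Then $E|a|^2\le R$ and $E|\Pi^\perp a|^2\le R^{-24}$. A union bound gives

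$$\Pr\big(\max_i|u(x_i)|>R^{-9}\sqrt q\big)\le R^{28}q^{-\eta/2}\le R^{-1}.$$

Next, $\|uu^\top-(\Pi u)(\Pi u)^\top\|_1\le2|u||\Pi^\perp u|$, and hypercontractivity gives $\int|\Pi u|^4d\gamma\le N^29^D$. Apply (A5) to $(\Pi u)(\Pi u)^\top$, and use $\|\cdot\|_1\le\sqrt N\|\cdot\|_F$ on the range of $\Pi$. This yields

$$E\|A-\Theta\|_1\le2\sqrt{\operatorname{tr}\Theta\,\operatorname{tr}(\Pi^\perp\Theta)}+\operatorname{tr}(\Pi^\perp\Theta)+N^{3/2}3^DR^{1/4}q^{-1/2}=O(R^{-12}).$$

By Markov's inequality, with probability $1-O(R^{-1})$ the vectors $u(x_i)$ are regular and $|\Pi^\perp a|\le R^{-2}$.

*Step 3: the conditional density.* Write $x_i=\theta y_i+\sqrt\kappa\,\epsilon_i$. Here the $y_i$ are Gaussian records with correlation matrix $(\Sigma-\kappa I)/\theta^2$, and the $\epsilon_i$ are independent standard Gaussian vectors, independent of $y$. By (A3), Step 2 applies in every sector to both $x$ and $y$.

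By (2), given $y$, the density of the unordered sample with respect to $\gamma^{\otimes p}$ is

$$\prod_{s=1}^M\frac1{q!}\operatorname{per}\big(1+u(x_i)\cdot u(y_j)\big)_{i,j\in I_s}.\tag{A6}$$

Let $a^s$ and $b^s$ be the sums of $u(x_i)$ and $u(y_i)$ over $I_s$, divided by $\sqrt q$. Let $\mathcal A$ be the set of $(x,\zeta)$ such that $\tau|\zeta|\le R^{-2}$ and, in every sector, the $u(x_i)$ are regular and $|\Pi^\perp a^s|\le R^{-2}$. This set is order-invariant and does not depend on $\Sigma$.

Let $\mathcal B$ be the event that the $u(y_i)$ are regular in every sector. Both $\mathcal A$ and $\mathcal B$ have probability $1-O(R^{-1})$, by Step 2 and the bound $E\tau^2|\zeta|^2=O(p^{-0.09})$.

*Step 4: factorization.* Extend $Z^s=(Z^s_\alpha)$ by zeros for $|\alpha|>D$. On $\mathcal A$, we have $|\Theta^{1/2}Z^s-a^s|\le2R^{-2}$. Thus, on $\mathcal A\cap\mathcal B$,

$$\Psi(a^s,b^s)=\Psi(\Theta^{1/2}Z^s,b^s)+O(R^{-1}).$$

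Define, integrating over the marginal law of $y$,

$$g_\Sigma(Z)=\det(I-\Theta^2)^{-M/2}\,E_y\Big[1_{\mathcal B}\exp\sum_s\Psi(\Theta^{1/2}Z^s,b^s)\Big].$$

Consider the part of the joint law of the unordered sample and $\zeta$ on which $\mathcal A$ and $\mathcal B$ both occur. It has mass $1-O(R^{-1})$. By (A6) and Lemma 1, its density with respect to standard Gaussian measure is $1_{\mathcal A}\,g_\Sigma(Z)\{1+O(R^{-1})\}$. The full joint law is therefore within $O(R^{-1})$ of the probability measure $Q_\Sigma$ whose density is proportional to $1_{\mathcal A}\,g_\Sigma(Z)$.

Under $Q_\Sigma$, the conditional law of $x$ given $Z$ is its conditional law under standard Gaussian measure restricted to $\mathcal A$. This kernel does not depend on $\Sigma$, and it reconstructs the law of $x$ exactly under $Q_\Sigma$. Under the true law its error is $O(R^{-1})\le p^{-2c}$. □

## Appendix C. Proof of Lemma 3

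**Proof.** Put $L=p^c$. For index pairs $A=(\alpha,s)$ and $B=(\beta,t)$, define

$$\Gamma_{AB}=\frac1{|\beta|q}\sum_{i\in I_s}\sum_{j\in I_t}\sigma_{ij}\nabla h_\alpha(x_i)\cdot\nabla h_\beta(x_j).$$

Write the sample as $\Sigma^{1/2}$ times a standard Gaussian matrix. As a function of that matrix, $T_B$ is an eigenfunction of the Ornstein–Uhlenbeck generator with eigenvalue $-|\beta|$. Integration by parts therefore gives

$$E\,T_BG(T)=\sum_AE\,\Gamma_{AB}\,\partial_AG(T)$$

for smooth $G$ with bounded derivatives. In particular, $E\Gamma_{AB}=ET_AT_B=E\xi_A\xi_B$, by (3).

For a Borel set $S$, let $F(v)=\Pr(v+\tau\zeta\in S)$. Then $|\partial_A\partial_BF|\le2\tau^{-2}$. Take $\xi$ independent of $T$ and $\zeta$. Differentiating $EF(\sqrt r\,T+\sqrt{1-r}\,\xi)$ in $r$, integrating by parts and then integrating over $r\in(0,1)$ yields

$$\mathrm{TV}(Z,\xi+\tau\zeta)\le\tau^{-2}\sum_{A,B}(\operatorname{Var}\Gamma_{AB})^{1/2}.\tag{A7}$$

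The Gaussian Poincaré inequality gives $\operatorname{Var}\Gamma_{AB}\le L\,E\sum_i|\nabla_{x_i}\Gamma_{AB}|^2$. The sum is at most

$$\frac{2L^2}{q^2}\max_{i\in I_s}\|\nabla^2h_\alpha(x_i)\|_F^2\sum_{j\in I_t}|\nabla h_\beta(x_j)|^2$$

plus the same expression with $A$ and $B$ exchanged.

The means of $|\nabla h_\beta|^2$ and $\|\nabla^2h_\alpha\|_F^2$ are at most $D$ and $D^2$. By hypercontractivity, their $L^2$ norms are at most $3^DD$ and $3^DD^2$. Taking a maximum of $q$ variables costs at most a factor $\sqrt q$ in $L^2$. The Cauchy–Schwarz inequality now gives

$$\operatorname{Var}\Gamma_{AB}\le4L^3D^39^Dq^{-1/2}.$$

Since $N\le4p^{0.007}$, $3^D\le3p^{0.006}$ and $c<10^{-4}$, the right side of (A7) is $O(p^{-0.12})$.

Finally, for covariance matrices $V,V'\succeq\kappa I$, the symmetrized Kullback–Leibler divergence between the centered normal laws is $\frac12\operatorname{tr}\{V^{-1}(V-V')V'^{-1}(V-V')\}$. Pinsker's inequality implies

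$$\mathrm{TV}(N(0,V),N(0,V'))\le\kappa^{-1}\|V-V'\|_F.\tag{A8}$$

By (1), it follows that $\mathrm{TV}(\xi+\tau\zeta,\xi)\le\kappa^{-1}\tau^2\sqrt{MN}=O(p^{-0.09})$. The two errors sum to less than $p^{-1/12}$ for large $p$. □

## Appendix D. Proof of Theorem 1

**Proof.** We construct kernels around the cycle $1\to2\to3\to1$. The first is exact, because the aggregates are order-invariant statistics.

For the second, consider $\tilde W_k=\sum_{|\alpha|=k}Z_\alpha Z_\alpha^\top$ for $k\le D$. Two $d_k\times M$ matrices with the same Gram matrix differ by an orthogonal factor on the left. By rotational invariance of $\zeta$, the conditional law of $(\tilde W_k)$ given $T$ depends only on $(\hat m_k)$. It thus defines a kernel from experiment 2. By Lemma 3, its output is within $p^{-1/12}$ of $(W_k)_{k\le D}$.

For $k>D$, append independent $\mathcal W_M(d_k,I)$ matrices. We have $|\sigma_{ij}|\le1-\kappa=\theta^2$ for $i\ne j$, and $\sum_j\sigma_{ij}^2\le p^c$. Hence the entries of $m_k-I$ are at most $p^c\theta^{2k-4}$ in absolute value for $k\ge2$. By (A3) and (A4),

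$$\sum_{k>D}d_k\|m_k-I\|_F^2=O(R^{-23}).$$

Apply (A8) to finite products and pass to the limit. The appended matrices add an error $O(R^{-11})$.

For the third kernel and each $k\le D$, take a $d_k\times M$ matrix with Gram matrix $W_k$, and multiply it on the left by an independent Haar orthogonal matrix. The resulting rows have exactly the law of $\xi$. Then apply the kernel of Lemma 2. By Lemmas 2 and 3, the error is at most $p^{-1/12}+p^{-2c}$.

The errors around the cycle sum to at most $p^{-c}$ for $p\ge p_0$. □

## Appendix E. Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** By (A8), the last term of (6) bounds the distance between the two laws in experiment 3. The kernel to experiment 1 adds at most $p^{-c}$ for each matrix. Equal multisets of entries give equal $m_k$.

The stated transformation multiplies every record in sector $s$ by $\Lambda_{ss}^{1/2}$ and adds a Gaussian vector common to that sector. This is a Markov kernel that commutes with permutations within sectors, so it cannot increase the distance. □

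**Proof of Corollary 2.** The likelihood ratio of $\bar P_\Sigma$ to $\bar P_I$ is order-invariant, so the smallest sum of errors is $1-\mathrm{TV}(\bar P_I,\bar P_\Sigma)$. By Theorem 1, this total variation distance differs by at most $2p^{-c}$ from the corresponding distance in experiment 3. The Hellinger affinity there is

$$\prod_{k\ge1}\Big(\frac{2\sqrt{m_k}}{1+m_k}\Big)^{d_k/2}.$$

Because $\kappa\le m_k\le L$, its negative logarithm lies between positive constant multiples of $\sum_kd_k(m_k-1)^2$. This sum equals $\Delta$, by the generating function of $(d_k)$. Total variation tends to one exactly when the affinity tends to zero, and to zero exactly when the affinity tends to one. □

## Appendix F. Proof of Theorem 2

**Proof of (a).** By Theorem 1, we may work in experiment 3 at a cost of $p^{-c}$. We may also assume that $n$ is large, since otherwise the term $C/n$ makes the bound trivial.

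Let $p\omega_j$ be the number of entries equal to $\varsigma_j$, and put $\mu=\sum_j\omega_j\delta_{\varsigma_j}$. Then $\mu$ lies in the compact set $\mathcal M$ of measures with $K$ atoms in $[\kappa-1,1-\kappa]$ that obey the separation conditions and have weights in $[b_0,L/b_0^2]$. Writing $\mu[g]=\int g(v)\,\mu(dv)$, we observe

$$Y_k=W_k/d_k-1=\mu[v^k]+\epsilon_k,\qquad k\ge1.$$

The errors are independent and centered, with variances at most $2L^2/d_k$.

*Step 1: test functions.* For a power series $g(v)=\sum_{k\ge0}g_kv^k$, set $\|g\|_*^2=\sum_kg_k^2/d_k$. If $g_0=0$ and the coefficients are absolutely summable, then

$$Y(g):=\sum_kg_kY_k=\mu[g]+\epsilon(g),\qquad E\epsilon(g)^2\le2L^2\|g\|_*^2.$$

Multiplication by $v$ does not increase the norm, because $d_k$ is nondecreasing.

For $|t|<1$, put $e_t(v)=(1-t^2)^{n/2}(1-tv)^{-n}$. Then $\langle g,e_t\rangle_*=(1-t^2)^{n/2}g(t)$. Hence $\|e_t\|_*=1$, $\langle ve_t,e_t\rangle_*=t$, and

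$$\langle e_t,e_\varsigma\rangle_*=(1-\varsigma^2)^{n/2}e_t(\varsigma)=\Big\{1-\frac{(t-\varsigma)^2}{(1-t\varsigma)^2}\Big\}^{n/2}.\tag{A9}$$

Let $H$ be negative binomial, with $\Pr(H=k)=(1-t^2)^nd_kt^{2k}$ and mean $nt^2/(1-t^2)$. Since $d_k/d_{k+1}=(k+1)/(k+n)$, Jensen's inequality gives

$$\|ve_t\|_*^2=E\frac{H+1}{H+n}\le t^2+\frac1n.$$

Thus $\|(v-t)e_t\|_*^2\le1/n$, and every member of

$$\mathcal F_t=\{v^re_t,\ \ \sqrt n\,v^r(v-t)e_t:\ 1\le r\le2K-1\}$$

has norm at most one.

*Step 2: stability.* Let $\mu'\in\mathcal M$. Let $\varsigma$ be an atom of $\mu$ with weight $\omega$, and let $\varsigma'$ be a nearest atom of $\mu'$. Let $P$ be the monic polynomial whose roots are the remaining $K-1$ atoms of each measure. Its coefficients are bounded, and $|P(\varsigma)|\ge(b_0/2)^{2K-2}$. For every function $g$,

$$(\mu-\mu')[(v-\varsigma')Pg]=\omega(\varsigma-\varsigma')P(\varsigma)g(\varsigma).$$

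Consequently,

$$|\varsigma-\varsigma'|\,|g(\varsigma)|\le C\max_{0\le r\le2K-2}\big|(\mu-\mu')[v^r(v-\varsigma')g]\big|.\tag{A10}$$

*Step 3: an initial estimate.* Let $\mu^0$ minimize $\max_{2\le k\le2K+1}|Y_k-\mu'[v^k]|$ over $\mu'\in\mathcal M$. By (A10) with $g=v^2$, each $\varsigma_j$ is within $C\max_{2\le k\le2K+1}|\epsilon_k|$ of an atom of $\mu^0$.

Since $d_k\ge n^2/2$ for $k\ge2$, this distance is at most $n^{-1/2}$ with probability $1-O(1/n)$. On that event, separation forces the nearby atom to be the $j$th one. Round it toward zero to a point $t_j\in n^{-1/2}\mathbb Z$. Then $|t_j|\le1-\kappa$ and $|t_j-\varsigma_j|\le2n^{-1/2}$, so $t_j$ belongs to a deterministic set of at most five points.

*Step 4: refinement.* Let $\mu^j$ minimize $\max_{g\in\mathcal F_{t_j}}|Y(g)-\mu'[g]|$ over $\mu'\in\mathcal M$, and let $\hat\varsigma_j$ be its atom nearest to $t_j$.

Let $S$ be the maximum of $|\epsilon(g)|$ over $g\in\mathcal F_t$, where $t$ ranges over the at most $5K$ deterministic points just described. Then $ES^2\le C$. Apply (A10) with $\mu'=\mu^j$, $\varsigma=\varsigma_j$ and $g=ve_{t_j}$. Writing $v-\varsigma'=(v-t_j)+(t_j-\varsigma')$, we obtain

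$$|\varsigma_j-\varsigma'|\,e_{t_j}(\varsigma_j)\le CS\big(n^{-1/2}+|\varsigma_j-\varsigma'|\big).$$

By (A9), $e_{t_j}(\varsigma_j)\ge C^{-1}(1-\varsigma_j^2)^{-n/2}$, which grows exponentially because $|\varsigma_j|\ge b_0$. On $\{S\le n\}$, the last term on the right can therefore be absorbed, giving

$$|\varsigma_j-\varsigma'|\le CS\,r_n(\varsigma_j).$$

In particular, $|\varsigma'-t_j|<b_0/2$, so $\varsigma'=\hat\varsigma_j$. Chebyshev's inequality for $S$ completes the proof. □

**Proof of (b).** Write $\varsigma=\varsigma_j^0$. Let $\Sigma$ consist of $\lfloor p/(4K)\rfloor$ disjoint pairs for each value $\varsigma_l^0$, with all other off-diagonal entries zero. Each value has weight $\omega=2\lfloor p/(4K)\rfloor/p$.

Construct $\Sigma'$ in the same way, changing only the $j$th value and its weight to

$$\varsigma'=\varsigma+2\varepsilon r_n(\varsigma),\qquad \omega'=\omega\Big(\frac{1-\varsigma'^2}{1-\varsigma^2}\Big)^{n/2},$$

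and rounding $\omega'$ to a multiple of $2/p$. Since $nr_n(\varsigma)\to0$, both weights tend to $1/(2K)$. Thus both matrices exist and belong to $\mathcal V$ for large $n$.

Before rounding, (A9) gives

$$\sum_{k\ge1}d_k(\omega\varsigma^k-\omega'\varsigma'^k)^2\le\omega^2(1-\varsigma^2)^{-n}\|e_\varsigma-e_{\varsigma'}\|_*^2\le(1-\varsigma^2)^{-n}\frac{n(\varsigma-\varsigma')^2}{\kappa^2}=\frac{4\varepsilon^2}{\kappa^2}.$$

Rounding changes the square root of the left side by at most $2\kappa^{-n/2}/p$, which tends to zero by (A3). Take $\varepsilon=\kappa^2/10$. Then (6) gives $\mathrm{TV}(\bar P_\Sigma,\bar P_{\Sigma'})\le1/3$ for large $n$.

Under one of these two laws, any estimator must therefore err by at least $\varepsilon r_n(\varsigma)$ with probability at least $1/3$. Each law is an average over relabellings of a matrix in $\mathcal V$. The same bound holds for at least one relabelling, which also belongs to $\mathcal V$. □

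## Appendix G. Proof of Theorem 3

**Proof.** We construct an indistinguishable matrix for which equal weighting is almost the population optimum. Put

$$L=p^{c'},\qquad e=\mathbf 1/\sqrt p,\qquad m=e^\top\Sigma e,\qquad v=\Sigma e-me.$$

Then $v\perp e$ and $|v|\le L$. The matrix

$$\Sigma''=\Sigma-ve^\top-ev^\top=(I-ee^\top)\Sigma(I-ee^\top)+m\,ee^\top$$

has eigenvalues in $[\kappa,L]$. Let $\Sigma'$ be obtained by resetting its diagonal to one. Then $\|\Sigma'-\Sigma''\|\le\varepsilon:=2L/\sqrt p$, so $\Sigma'\in\mathcal U(\kappa/2,2L)$ for large $p$. Every $w$ with $\mathbf 1^\top w=1$ satisfies

$$w^\top\Sigma'w\ge(1-\varepsilon/\kappa)\,w^\top\Sigma''w\ge(1-\varepsilon/\kappa)\,m/p.\tag{A11}$$

The difference $\Sigma-\Sigma'$ is the off-diagonal part of $ve^\top+ev^\top$. Its entries sum to zero, so $m_1(\Sigma)=m_1(\Sigma')$, and its Frobenius norm is at most $2L$.

Put $\rho=1-\kappa/2$, which bounds the absolute off-diagonal entries of both matrices. For $k\ge2$, the mean value theorem and the Cauchy–Schwarz inequality give

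$$|m_k(\Sigma)-m_k(\Sigma')|\le\frac{k\rho^{k-2}}p(\|\Sigma\|_F+\|\Sigma'\|_F)\|\Sigma-\Sigma'\|_F\le6k\rho^{k-2}L^{3/2}p^{-1/2}.$$

Apply (6) with $\kappa/2$ in place of $\kappa$ and with $n+1$ observations. Since $k^2\rho^k$ is bounded, the sum in (6) is at most $C(\kappa)L^3p^{-1}(2/\kappa)^{n+1}$. For sufficiently small $c'$ and large $p$, the two unordered samples of size $n+1$ are therefore within $p^{-2c'}$ in total variation.

For an order-equivariant rule, $w^\top X_{n+1}$ is an order-invariant statistic of this sample. Its laws under $\Sigma$ and $\Sigma'$ are thus within $p^{-2c'}$. Under $\Sigma'$, given the first $n$ observations, it is centered normal with variance bounded below by (A11). Hence, uniformly in $r>0$,

$$\Pr\nolimits_\Sigma(|w^\top X_{n+1}|>r)\ge\Pr(|N(0,m/p)|>r)-C\varepsilon-p^{-2c'}.$$

The equally weighted return has law $N(0,m/p)$ under $\Sigma$, which proves the first assertion. Integrating the tail bound gives

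$$E\,w^\top\Sigma w=E(w^\top X_{n+1})^2\ge\frac mp\int_0^\infty\{\Pr(\chi_1^2>t)-p^{-c'}\}_+\,dt=(1-o(1))\frac mp.\qquad\square$$

## References

1. Ledoit, O.; Wolf, M. A well-conditioned estimator for large-dimensional covariance matrices. *J. Multivar. Anal.* **2004**, *88*, 365–411.
2. Bickel, P.J.; Levina, E. Covariance regularization by thresholding. *Ann. Stat.* **2008**, *36*, 2577–2604.
3. Cai, T.; Liu, W. Adaptive thresholding for sparse covariance matrix estimation. *J. Am. Stat. Assoc.* **2011**, *106*, 672–684.
4. Fan, J.; Liao, Y.; Mincheva, M. Large covariance estimation by thresholding principal orthogonal complements. *J. R. Stat. Soc. Ser. B* **2013**, *75*, 603–680.
5. Perreault, S.; Duchesne, T.; Nešlehová, J.G. Detection of block-exchangeable structure in large-scale correlation matrices. *J. Multivar. Anal.* **2019**, *169*, 400–422.
6. Yang, J. Element aggregation for estimation of high-dimensional covariance matrices. *Mathematics* **2024**, *12*, 1045.
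7. Hall, P.; Marron, J.S.; Neeman, A. Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. Ser. B* **2005**, *67*, 427–444.
8. Efron, B. Correlated z-values and the accuracy of large-scale statistical estimates. *J. Am. Stat. Assoc.* **2010**, *105*, 1042–1055.
9. Schwartzman, A.; Lin, X. The effect of correlation in false discovery rate estimation. *Biometrika* **2011**, *98*, 199–214.
10. Breuer, P.; Major, P. Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivar. Anal.* **1983**, *13*, 425–441.
11. Delattre, S.; Roquain, E. On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. *Bernoulli* **2016**, *22*, 302–324.
12. Bai, Z.; Hsing, T. The broken sample problem. *Probab. Theory Relat. Fields* **2005**, *131*, 528–552.
13. Jiao, S.; Wu, Y.; Xu, J. The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions. *arXiv* **2025**, arXiv:2503.14619.
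14. Han, Y.; Niles-Weed, J. Approximate independence of permutation mixtures. *arXiv* **2024**, arXiv:2408.09341.
15. Valiant, G.; Valiant, P. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Proceedings of the 43rd ACM Symposium on Theory of Computing*, 2011; pp. 685–694.
16. McCullagh, P. An asymptotic approximation for the permanent of a doubly stochastic matrix. *J. Stat. Comput. Simul.* **2014**, *84*, 404–414.
17. Tripathi, R. On the partition function of a class of Mallows model. *arXiv* **2026**, arXiv:2605.03647.
18. Nourdin, I.; Peccati, G. *Normal Approximations with Malliavin Calculus*; Cambridge University Press: Cambridge, UK, 2012.
19. Chatterjee, S. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields* **2009**, *143*, 1–40.
20. Wu, Y.; Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Stat.* **2020**, *48*, 1981–2007.
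21. Janson, S. *Gaussian Hilbert Spaces*; Cambridge University Press: Cambridge, UK, 1997.
22. Le Cam, L. *Asymptotic Methods in Statistical Decision Theory*; Springer: New York, NY, USA, 1986.
23. DeMiguel, V.; Garlappi, L.; Uppal, R. Optimal versus naive diversification: How inefficient is the 1/N portfolio strategy? *Rev. Financ. Stud.* **2009**, *22*, 1915–1953.
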